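# The Value of Weather Forecasts in Water-Constrained Geographic Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**—The water efficiency of a data center follows the weather, which can be forecast even when workloads cannot. We determine what such forecasts are worth under a water cap spanning $K$ time slots. The operator sees electricity prices and water efficiencies over a window of $W$ slots with error at most $\sigma$, faces arbitrary workloads, and is compared with the $T$-slot lookahead optimum. We use the convex version of the model of Islam et al. (fractional servers, zero delay threshold), with bounded efficiencies, prices in a fixed positive range, and a known $T$ for which the benchmark is feasible. With $H=K/T$ and $F=\lceil W/T\rceil$, we show that excess cost and cap overrun can both be kept at

$$O\Big(\sqrt{KT\cdot\max\{F^{-1/3},\ \min\{1,\sigma\sqrt{H/F}\}\}}\Big),$$

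where the constant depends on the system. For $T\ge2$ we prove a matching lower bound, using two data centers and constant prices. Thus an exact forecast of the whole horizon lowers the optimal worst-case rate from $\sqrt{KT}$ to $K^{1/3}T^{2/3}$, and no further.

**Index Terms**—Data center, Forecast, Geographic load balancing, Lower bound, Water footprint.

## 1 Introduction

An operator with a yearly water cap must decide every hour whether cheap electricity is worth the extra water it consumes. Two kinds of uncertainty make this difficult.

**Operating conditions.** Temperature, fuel mix and electricity prices set the rate at which water can be traded for money. They are outside the operator's control, but they are routinely forecast.

**Workloads.** Demand determines how much water will be needed later, and it can change without warning.

**Limitations of the existing research.** Islam et al. [1] name future temperature among the information that optimal budgeting would require, and they design WATCH to work without it. Against the $T$-slot lookahead benchmark, their theorem gives total excess cost $O(KT/V)$ and cap overrun $O(\sqrt{KT+KV})$, where $V$ is a control parameter. Balancing the two gives $O(K^{2/3}T^{1/3})$. Methods developed for related problems reach order $\sqrt{KT}$ [3], [4], [7], and a lower bound of that order is known in a model without forecasts [3]. These results do not say whether forecasting the conditions helps when workloads remain arbitrary.

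**Proposed approach.** We answer this question for every forecast length and accuracy. Define

$$H=K/T,\qquad F=\lceil W/T\rceil,\qquad \vartheta=\max\big\{F^{-1/3},\ \min\{1,\sigma\sqrt{H/F}\}\big\}.\tag{1}$$

Our algorithm, TRACE (TRAcking with foreCast Envelopes), keeps excess cost and overrun at $O(\sqrt{KT\vartheta})$ in the convex model of Section 3, given $T$ and a feasible benchmark (Theorem 1). For $T\ge2$, no algorithm does better on a two-site system, even with randomization (Theorem 2). There are three regimes.

| Forecast error | Optimal worst-case order | Interpretation |
|---|---|---|
| $\sigma\le F^{1/6}/\sqrt H$ | $\sqrt{KT}\,F^{-1/6}$ | As good as an exact forecast |
| In between | $\sqrt{KT\sigma}\,(H/F)^{1/4}$ | Length and accuracy both matter |
| $\sigma\ge\sqrt{F/H}$ | $\sqrt{KT}$ | No better than having no forecast |

The main step is geometric. Lyapunov analysis charges a constant drift for each decision. We show that if the next $F$ convex decision sets are known, their total drift can be held to $O(F^{2/3})$, whatever the sets are and in any fixed dimension.

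## 2 Background

We recall the two coefficients through which conditions enter the model of [1].

- **Water intensity.** One unit of server energy at site $i$ consumes $\epsilon_i(t)$ units of water. This is the onsite water usage effectiveness plus the grid's water intensity multiplied by the power usage effectiveness (PUE). The onsite part depends on the wet bulb temperature.
- **Effective price.** The same unit of energy costs $u_i(t)$, the electricity price multiplied by the PUE.

We call $(u(t),\epsilon(t))$ the *conditions* of slot $t$.

## 3 Forecast-Aware Workload Management

This section gives the model, the algorithm and its guarantee.

### 3.1 General approach

TRACE combines two techniques.

- **Tracking:** The benchmark's decisions can be computed after each frame of $T$ slots. We keep our accumulated cost and water close to the benchmark's.
- **Backward planning:** We use the forecast to adapt the Lyapunov function to the tradeoffs that are about to occur.

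### 3.2 Model

**Data center.** There are $N$ sites and $J$ gateways. A decision $x$ routes load $\lambda_{ij}\ge0$ from gateway $j$ to site $i$ and turns on $m_i\in[0,M_i]$ servers of service rate $\mu_i$. Write $a_i=\sum_j\lambda_{ij}$. The decision is *feasible* in slot $t$ if $\sum_i\lambda_{ij}=\lambda_j(t)$ and $a_i\le\eta\mu_im_i$, where $\eta\in(0,1)$. Server power and total delay are

$$P_i(x)=e_{0,i}m_i+e_{c,i}\frac{a_i}{\mu_i},\qquad d(x)=\sum_i\frac{a_i}{\mu_i-a_i/m_i}+\sum_{i,j}l_{ij}\lambda_{ij}.$$

Here $e_{0,i}>0$ and $e_{c,i},l_{ij}\ge0$, and a site with no load has no delay. This is the model of [1] with real-valued $m_i$ and delay threshold zero. The function $d$ is continuous and convex on the feasible set.

**Cost and water.** For a fixed $\beta\ge0$,

$$g_t(x)=\beta d(x)+\sum_iu_i(t)P_i(x),\qquad w_t(x)=\sum_i\epsilon_i(t)P_i(x).$$

We assume $0<u_{\min}\le u_i(t)\le u_{\max}$ and $0\le\epsilon_i(t)\le\epsilon_{\max}$. These bounds and the fixed parameters above form the *system*.

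**Forecast.** Before deciding in slot $t$, the operator sees that slot's workloads and conditions. It also receives forecasts of the conditions through slot $t+W-1$, where $1\le W\le K$. Each forecast entry is within $\sigma\ge0$ of the truth. Errors are otherwise arbitrary, and future workloads are not revealed.

### 3.3 Problem formulation

The cap $Z$ is divided into known reference budgets $z(t)$. The $K$ slots are divided into $H$ frames of length $T$. As in [1], [2], the benchmark decisions $x_t^*$ minimize the cost of each frame while keeping its water within the sum of its reference budgets. An input is *admissible* if this problem is feasible in every frame. No slack is required.

For online decisions $x_t$, define

$$\mathrm{Excess}=\sum_t\big[g_t(x_t)-g_t(x_t^*)\big],\qquad \mathrm{Overrun}=\sum_tw_t(x_t)-Z,$$

and $\mathrm{Loss}=\max\{0,\mathrm{Excess},\mathrm{Overrun}\}$. The operator knows the system and $K,T,W,\sigma$.

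### 3.4 TRACE

**Main challenge.** The cost–water pairs available in a future slot depend on its workload. A forecast of the conditions therefore does not reveal the future decision sets.

**Solution.** We plan over one set that serves for all workloads. Put $\pi(x)=(\beta d(x),P_1(x),\dots,P_N(x))$. For conditions $(u,\epsilon)$, let $L$ be the matrix with rows $(1,u)$ and $(0,\epsilon)$, so that $L_t\pi(x)=(g_t(x),w_t(x))$.

**Lemma 1.** *There is a compact convex set $\mathcal E\subset\mathbb R^{N+1}$, depending only on the system, with the following property. For every workload that can be served and every $\zeta\in\mathcal E$, there is a feasible $x$ such that each feasible $x^*$ admits a $\zeta^*\in\mathcal E$ with*

$$L\big(\pi(x)-\pi(x^*)\big)\le L(\zeta-\zeta^*)\tag{2}$$

*coordinatewise, for all allowed conditions.*

The proof is in the Appendix. Write $\bar L=L/C_0$, where the constant $C_0$ ensures $|\bar L\zeta|\le1/2$ for all allowed $L$ and all $\zeta\in\mathcal E$. Norms are Euclidean.

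Set $R=\sqrt{H\vartheta}$. Our base Lyapunov function is $\Phi(q)=|q|^2/2$ for $|q|\le R$, and $\Phi(q)=R|q|-R^2/2$ otherwise. It is convex and $R$-Lipschitz, and its gradient is $1$-Lipschitz. For a nonempty family $\mathcal S$ of nonempty compact convex sets, define

$$(\mathcal O_{\mathcal S}U)(q)=\sup_{S\in\mathcal S}\ \min_{y\in S}\ \max_{y'\in S}\ U(q+y-y').$$

Here $S$ is the set that materializes, $y$ is our choice and $y'$ is the benchmark's.

The slots occupying the same position in their frames form a *lane*. There are $T$ lanes of $H$ slots each. Cut each lane into blocks of $F$ slots, the last possibly shorter. Since $(F-1)T\le W-1$, the forecast available at a block's first slot covers the block.

**Algorithm 1: TRACE.** Each lane keeps its own vector $q\in\mathbb R^2$, initially zero.

1. At the start of a block of length $b$, let $\mathcal S_k$ consist of the sets $\bar L\mathcal E$ for all allowed conditions consistent with the forecast of its $k$-th slot. Set $U_b=\Phi$ and $U_{k-1}=\mathcal O_{\mathcal S_k}U_k$.
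2. In the block's $k$-th slot $t$, choose $\zeta_t\in\mathcal E$ to minimize $\max_{\zeta'\in\mathcal E}U_k(q+\bar L_t(\zeta_t-\zeta'))$. Execute the decision $x_t$ supplied by Lemma 1.
3. When the frame ends, compute $x_t^*$ and the corresponding $\zeta_t^*$. Add $\bar L_t(\zeta_t-\zeta_t^*)$ to $q$.

Step 3 is completed before the lane's next slot, so the algorithm is online.

**Analysis.** The guarantee is as follows.

**Theorem 1.** *In the model of Section 3.2, TRACE satisfies $\mathrm{Loss}\le C\sqrt{KT\vartheta}$ on every admissible input, where $C$ depends only on the system.*

We prove two lemmas in $\mathbb R^n$. Within them, $\lesssim$ hides constants depending only on $n$. For $\rho\ge1$, call $\mathcal S$ *$\rho$-accurate* if its members lie in the ball of radius $1/2$ about the origin and their pairwise Hausdorff distances are at most $(\rho-1)/R$.

For such a family, $\mathcal O_{\mathcal S}$ is monotone, commutes with adding constants, and preserves the $R$-Lipschitz property. It preserves convexity because $\max_{y'}U(q+y-y')$ is jointly convex in $(q,y)$. Moreover,

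$$\mathcal O_{\mathcal S}U\ge U,\qquad \mathcal O_{\mathcal S}\Phi\le\Phi+\tfrac12.\tag{3}$$

For the first inequality take $y'=y$. For the second, let $y$ minimize $\langle\nabla\Phi(q),\cdot\rangle$ on $S$.

Let $\omega_{a,r}$ be the probability density proportional to $e^{-|q-a|/r}$. The next lemma shows that one step raises a convex function appreciably only on a sparse set.

**Lemma 2.** *Let $U$ be convex and $R$-Lipschitz, let $\mathcal S$ be $\rho$-accurate, and put $f=\mathcal O_{\mathcal S}U-U$. There is $C_1=C_1(n)$ such that, for all $a\in\mathbb R^n$ and $r>0$,*

$$\int\omega_{a,r}\min\{f/\rho,1\}\le C_1/r.$$

*Proof.* Let $Y$ be the closed convex hull of the union of $\mathcal S$, enlarged by a ball of radius $\min\{1/2,1/R\}$. It has nonempty interior and lies in the unit ball. Define

$$I(p)=\int_{2Y}e^{U(p-y)/\rho}\,dy,\qquad \mathcal J(q)=\int_{2Y}\frac{e^{U(q)/\rho}}{I(q+y)}\,dy.$$

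Substitute $p=q+y$ and use $\omega_{a,r}(p-y)\ge e^{-2/r}\omega_{a,r}(p)$. This gives

$$\int\omega_{a,r}\,\mathcal J\ge e^{-2/r}\ge1-2/r.$$

It therefore suffices to prove, for each $q$, that

$$\min\{f(q)/\rho,1\}\lesssim1-\mathcal J(q).\tag{4}$$

Take a subgradient $\theta$ of $U$ at $q$, so $|\theta|\le R$. The function $B(y)=U(q+y)-U(q)-\langle\theta,y\rangle$ is convex and nonnegative. Let $\mathsf P$ be the probability measure on $2Y$ with density proportional to $e^{-\langle\theta,y\rangle/\rho}$. Expanding the definitions gives

$$\mathcal J(q)=\int\frac{d\mathsf P(y)}{\Lambda(y)},\qquad \Lambda(y)=\int e^{B(y-y')/\rho}\,d\mathsf P(y')\ge1.$$

Fix $S\in\mathcal S$. Let $y_0$ minimize $\langle\theta,\cdot\rangle$ on $S$, and let $y_1$ maximize $U(q+y_0-\cdot)$ on $S$. Put

$$\ell=U(q+y_0-y_1)-U(q)\ge0,\qquad \gamma=\langle\theta,y_1-y_0\rangle\ge0.$$

Then $B(y_0-y_1)=\ell+\gamma$, and $f(q)$ is at most the supremum of $\ell$ over $S\in\mathcal S$.

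Let $\psi(y)=(\langle\theta,y\rangle-\min_Y\langle\theta,\cdot\rangle)/\rho$, which is nonnegative on $Y$. Accuracy gives $\psi(y_0)\le1$. Both $y_0+Y$ and $y_1+Y$ lie in $2Y$, and

$$\mathsf P(y_0+Y)=\frac{e^{-\psi(y_0)}\int_Ye^{-\psi}}{2^n\int_Ye^{-2\psi}}\ge\frac1{2^ne},\qquad \mathsf P(y_1+Y)=e^{-\gamma/\rho}\,\mathsf P(y_0+Y).$$

The conditional laws on these two sets are translates of a single law on $Y$. Let $\theta'$ be a subgradient of $B$ at $y_0-y_1$. Let $Y_+$ and $Y_-$ be the parts of $Y$ where $\langle\theta',\cdot\rangle$ is at least, respectively at most, its median under that law. By convexity,

$$B(y-y')\ge\ell+\gamma\quad\text{for }y\in y_0+Y_+,\ y'\in y_1+Y_-.$$

With $p_0=1/(2^{n+1}e)$, these two sets have probabilities at least $p_0$ and $p_0e^{-\gamma/\rho}$. Hence, on $y_0+Y_+$,

$$\Lambda\ge1+p_0e^{-\gamma/\rho}\big(e^{(\ell+\gamma)/\rho}-1\big)\ge1+p_0\ell/\rho.$$

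It follows that $1-\mathcal J(q)\ge\frac12p_0^2\min\{\ell/\rho,1\}$. Taking the supremum over $S$ proves (4). ∎

**Lemma 3.** *Let $\mathcal S_1,\dots,\mathcal S_b$ be $\rho$-accurate, and let $U_b=\Phi$ and $U_{k-1}=\mathcal O_{\mathcal S_k}U_k$. Then $G=\sup(U_0-\Phi)$ satisfies $G\le b/2$ and $G\lesssim(b\rho)^{2/3}$.*

*Proof.* Put $v_k=U_k-\Phi$ and $f_k=v_{k-1}-v_k$. By (3), $f_k\ge0$ and $0\le v_k\le G\le b/2$.

The function $v_k+|\cdot|^2/2$ is convex. Thus $\Delta v_k\ge-n$ in the sense of distributions. At points of differentiability we also have $G\ge v_k(q+\nabla v_k(q))\ge|\nabla v_k(q)|^2/2$, so $|\nabla v_k|\le\sqrt{2G}$ almost everywhere.

Set $r=\sqrt{G/2}/n$. If $r<4C_1$, then $G\lesssim1$ and we are done. Otherwise fix $a$, and write $\omega=\omega_{a,r}$ and $A=\int\omega v_0=\sum_k\int\omega f_k$.

*Step 1: a large increment needs a large gradient.* Let $\bar f_k=[f_k-\rho]^+$, and let $\xi$ have density $\omega_{0,2C_1}$. By Lemma 2, for every $q$ we have $\bar f_k(q+\xi)=0$ with probability at least $1/2$. Hence

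$$\bar f_k(q)\le2\,\mathbb E\,|\bar f_k(q+\xi)-\bar f_k(q)|.$$

Bound this difference by integrating the gradient along the segment. Since $\omega(q)\le e^{|\xi|/r}\omega(q+s\xi)$ for $s\in[0,1]$, we obtain

$$\int\omega\bar f_k\le2\,\mathbb E\big[|\xi|e^{|\xi|/r}\big]\int_{\{f_k>\rho\}}\omega|\nabla f_k|.$$

The expectation is $\lesssim1$ because $r\ge4C_1$. Lemma 2 bounds the $\omega$-mass of $\{f_k>\rho\}$ by $C_1/r$, and it bounds $\int\omega\min\{f_k,\rho\}$ by $C_1\rho/r$. By Cauchy–Schwarz,

$$\int\omega f_k\lesssim\frac\rho r+\Big(\frac1r\int\omega|\nabla f_k|^2\Big)^{1/2}.\tag{5}$$

*Step 2: the squared gradients have a small sum.* We have

$$|\nabla f_k|^2=|\nabla v_k|^2-|\nabla v_{k-1}|^2+2\langle\nabla v_{k-1},\nabla f_k\rangle.$$

The function $\omega f_k$ is nonnegative and Lipschitz, and it decays exponentially together with its gradient. We may therefore test $\Delta v_{k-1}\ge-n$ against it. Using $|\nabla\omega|\le\omega/r$,

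$$\int\omega\langle\nabla v_{k-1},\nabla f_k\rangle\le\Big(n+\frac{\sqrt{2G}}r\Big)\int\omega f_k=3n\int\omega f_k.$$

Summing over $k$ and using $v_b=0$ gives

$$\sum_k\int\omega|\nabla f_k|^2\le6nA.\tag{6}$$

*Step 3: from averages to points.* By (5), (6) and Cauchy–Schwarz, $A\lesssim b\rho/r+\sqrt{bA/r}$. As $\rho\ge1$, this gives $A\lesssim b\rho/r$.

The density $\omega$ has mean $a$ and satisfies $\int\omega|q-a|^2=n(n+1)r^2\le G$. Jensen's inequality and the smoothness of $\Phi$ give

$$U_0(a)\le\int\omega U_0\le A+\Phi(a)+G/2.$$

Taking the supremum over $a$ yields $G\lesssim b\rho/r\lesssim b\rho/\sqrt G$, as required. ∎

*Proof of Theorem 1.* Constants now depend on the system. Two matrices consistent with one forecast differ by at most $2\sigma$ in each entry. The families in TRACE are therefore $\rho$-accurate with $\rho=1+O(R\sigma)$.

Every block has $G=O(F\vartheta)$. If $\vartheta=1$, this is the first bound of Lemma 3. Otherwise (1) gives $\sigma\le\vartheta\sqrt{F/H}$ and $\vartheta^{3/2}\sqrt F\ge1$. Then $\rho=O(\vartheta^{3/2}\sqrt F)$, and the second bound applies.

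Since $\bar L_t\mathcal E\in\mathcal S_k$, each update satisfies $U_k(q_{\rm new})\le U_{k-1}(q_{\rm old})$. A block thus increases $\Phi(q)$ by at most $G$. A lane has at most $2H/F$ blocks, so it ends with $\Phi(q)=O(H\vartheta)=O(R^2)$. Hence $|q|\le\Phi(q)/R+R/2=O(R)$.

Sum (2) over all slots of all $T$ lanes. Our cost and water each exceed the benchmark's by at most $O(TR)=O(\sqrt{KT\vartheta})$, and the benchmark uses at most $Z$ water. ∎

Theorem 1 measures the value of information. We do not bound the running time of TRACE, and the constant $C$ may be large.

## 4 Performance Limit

This section shows that the rate in Theorem 1 cannot be improved.

### 4.1 Setup

Take two identical sites, with any hardware parameters and any $\beta\ge0$, and one gateway equally distant from both. Choose units so that a site running all its servers at utilization $\eta$ serves one unit of load and draws one unit of power.

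- **Electricity price.** The prices are constantly $\hat u+1$ at site 1 and $\hat u$ at site 2, where $\hat ue_0>\beta\eta^2/(1-\eta)^2$. At these prices, cost increases with the number of servers at any fixed load. Utilization $\eta$ therefore minimizes both cost and water.
- **Water intensity and workloads.** Let $\tau=\lfloor T/2\rfloor$ and $z(t)=2\tau/T$. Frame $h\in\{1,\dots,H\}$ is described by $e_h\in(0,1)$ and $y_h\in\{0,1\}$. Its first $\tau$ slots have load $1$ and intensities $(1,1+e_h)$. Its next $\tau$ slots have load $1-e_hy_h$ and intensities $(1,1)$. Any remaining slot has no load and intensities $(1,1)$.

Suppose an average fraction $\alpha_h$ of the load in the first $\tau$ slots goes to site 2. The frame then needs $2\tau+\tau e_h(\alpha_h-y_h)$ water. So the input is admissible, the benchmark uses $\alpha_h=y_h$, and every algorithm satisfies

$$\mathrm{Excess}\ge\tau\sum_h(y_h-\alpha_h),\qquad \mathrm{Overrun}\ge\tau\sum_he_h(\alpha_h-y_h).\tag{7}$$

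### 4.2 Results

**Theorem 2.** *Let $T\ge2$ divide $K$, let $1\le W\le K$, and let $\sigma\ge0$. For the system of Section 4.1, there is a distribution over admissible inputs and valid forecasts on which every online algorithm, randomized or not, has*

$$\mathbb E[\mathrm{Loss}]\ge\sqrt{KT\vartheta}/1500.$$

*Proof.* The workloads will follow a random walk that moves only when the forecast passes close to it.

*Parameters.* Cut the frames into consecutive groups of $F$. Call the complete groups numbered $1,3,5,\dots$ *active*. Their number $E$ is at least $H/(4F)$. Put $D=1/(6\sqrt E)$, and let $s$ be the largest of

$$1,\qquad\lfloor(F/5)^{2/3}\rfloor,\qquad\big\lfloor F/\lceil D/\sigma\rceil\big\rfloor,$$

omitting the last when $\sigma=0$. Since $\max\{1,\lfloor x\rfloor\}\ge x/2$ and $\sigma/D\ge\sigma\sqrt{H/F}$, we have $s\ge F\vartheta/6$.

Set $\delta=D/(2\sqrt s)$ and $\mathcal G=\{i\delta:i\in\mathbb Z,\ |i|<\min\{s,2\sqrt s\}\}$. Let $\mathcal N\subset[-D,D]$ be a smallest set that has a point within $\sigma$ of each point of $\mathcal G$. Its size is $1$ when $s=1$, at most $5\sqrt s$ always, and at most $\lceil D/\sigma\rceil$ when $\sigma>0$. Whichever value defines $s$, we get $s|\mathcal N|\le F$.

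*Construction.* Start a walk at $X_0=1/2$. In an active group that the walk enters at $X^\circ$, let the nominal values $\hat e_h$ run through $X^\circ+\mathcal N$ in a fixed order, $s$ times. Call each pass a *sweep*. In all frames outside sweeps, put $\hat e_h=1/2$.

A frame of a sweep is a *jump frame* if that sweep has had no earlier jump, $|X_{h-1}-\hat e_h|\le\sigma$, and

$$|X_{h-1}-X^\circ|<D,\qquad|X_{h-1}-\tfrac12|<\tfrac16.\tag{8}$$

In a jump frame, set $e_h=X_{h-1}$ and $X_h=X_{h-1}\pm\delta$ by a fair coin. In every other frame, set $e_h=\hat e_h$ and $X_h=X_{h-1}$. Finally, set $y_h=\mathbf 1\{X_h>e_h\}$.

The forecast reports $\hat e_h$ in place of $e_h$ and is otherwise exact, so it is valid. The walk is a martingale in $[1/4,3/4]$, and $e_h\in[1/12,11/12]$.

*Information.* While choosing $\alpha_h$, the algorithm sees past frames, $e_h$, and nominal values up to frame $h+F$ at most. A later active group becomes visible only during the inactive group preceding it, when its starting point is already fixed. Everything the algorithm sees is therefore determined by coins tossed before frame $h$.

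*Loss per jump.* Since $0<X_H<1$, (7) gives

$$2\,\mathrm{Loss}\ge X_H\,\mathrm{Excess}+\mathrm{Overrun}\ge\tau\sum_h(X_H-e_h)(y_h-\alpha_h).$$

Condition on the algorithm's private randomness. The martingale property gives

$$\mathbb E[(X_H-e_h)y_h]=\mathbb E\big[(X_h-e_h)^+\big],$$

$$\mathbb E[(X_H-e_h)\alpha_h]=\mathbb E[(X_{h-1}-e_h)\alpha_h]\le\mathbb E\big[(X_{h-1}-e_h)^+\big].$$

Given the past, the difference of these positive parts has mean $\delta/2$ in a jump frame and is zero otherwise. Hence $4\,\mathbb E[\mathrm{Loss}]\ge\tau\delta\,\mathbb E[\text{number of jumps}]$.

*Number of jumps.* If (8) holds when a sweep begins, the walk lies in $X^\circ+\mathcal G$, so the sweep contains a jump. By the $L^2$ maximal inequality for martingales, the first condition of (8) fails during a given group with probability at most $s\delta^2/D^2=1/4$. The second ever fails with probability at most $36Es\delta^2=1/4$. The expected number of jumps is thus at least $Es/2$.

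Using $\delta=1/(12\sqrt{Es})$, $\tau\ge T/3$ and $Es\ge H\vartheta/24$, we conclude that

$$\mathbb E[\mathrm{Loss}]\ge\frac{\tau\sqrt{Es}}{96}\ge\frac{\sqrt{KT\vartheta}}{1500}.\qquad∎$$

Only one site's water intensity varies in this example. That single signal, together with unknown demand, produces all three regimes.

## 5 Extension

We extend Theorem 1 to further caps and to exact compliance.

### 5.1 Capping carbon and onsite water

Carbon emissions and each site's onsite water, both considered in [1], are linear in the server powers.

**Corollary 1.** *Add a fixed number of caps on quantities that are linear in the powers, with bounded nonnegative coefficients forecast over the same window and to the same accuracy. Require the benchmark to meet all budgets in every frame, and suppose it can. Then the excess cost and every overrun can be kept at $O(\sqrt{KT\vartheta})$.*

*Proof.* Append one row to $L$ for each cap. The proof of Lemma 1 covers every such row, and Lemmas 2 and 3 hold in every dimension. The proof of Theorem 1 then applies unchanged. ∎

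Thus the number of caps affects the constant in the upper bound, but not its exponents.

### 5.2 Meeting the cap exactly

**Corollary 2.** *In the setting of Theorem 1, suppose the least possible total water consumption is at most $Z-\varepsilon K$ for a known $\varepsilon>0$. Then the cap can be met with excess cost $O((1+1/\varepsilon)\sqrt{KT\vartheta})$.*

*Proof.* The proof of Theorem 1 tracks any feasible decisions revealed at the ends of frames, to within $B=C\sqrt{KT\vartheta}$. Let $x_t^\circ$ minimize water in slot $t$, and put $p=B/(\varepsilon K)$. If $p\le1$, track $(1-p)x_t^*+px_t^\circ$. By convexity, these decisions are feasible, use at most $Z-B$ water, and add $O(pK)$ to the benchmark's cost. If $p>1$, play $x_t^\circ$, whose excess cost is $O(K)=O(B/\varepsilon)$. ∎

## 6 Related Work

The lookahead benchmark and its drift analysis are due to Neely [2], and the water model to Islam et al. [1]. Liakopoulos et al. [5] obtain a tradeoff like that of WATCH for online convex optimization with window constraints. The closest bounds are those of Braverman et al. For bandits with knapsacks and a per-window benchmark, they prove a nearly tight rate containing the term $\sqrt{KT}$ [3]. For fractional resource allocation, they prove regret of order $T\sqrt{\log m}$ against $m$ experts whose spending stays within $T$ of a plan [4]. This is again $\sqrt{KT}$ when experts make one free binary choice per frame. Neither result uses forecasts. Theorem 2 builds on the random-walk idea of [3], which is related to the maximal variation of martingales [16], and adds sweeps so that the walk survives a forecast.

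Prediction windows for geographic load balancing are studied in [14], where they include workloads and the difficulty is switching cost. Revealing one part of the input in advance is the theme of transductive online learning [15].

Several ingredients of TRACE have earlier sources. Imitating a delayed offline schedule is due to Andrews and Zhang [8]. Steering toward responses computed in hindsight, at a square-root rate, appears in Bernstein and Shimkin's form [7] of Blackwell approachability [6]. Lanes are a standard treatment of delay [9] and also appear in [4]. The envelope resembles the invariant sets of balancing games [10]. Cube-root bounds from two competing potentials occur for planar nested convex sets [11] and for cup games [12]. Lemma 2 is a smoothed analogue of the contact-set estimates obtained by sliding paraboloids [13].

To our knowledge, the rate $\sqrt{KT\vartheta}$ and the drift bound of Lemma 3 are new.

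## 7 Conclusion

For the convex water-constrained model with a feasible lookahead benchmark of known frame length, we determined the worst-case value of forecasts of operating conditions. An exact forecast spanning $F$ frames gains a factor of order $F^{1/6}$, and the gain disappears once the error reaches order $\sqrt{F/H}$. Our upper bound does not cover positive delay thresholds, integer server counts, switching costs or an unknown frame length.

## 8 Appendix: Proof of Lemma 1

Constants here depend on the system, but never on the workload. Let $\mathcal C=[u_{\min},\infty)^N$, and write $\zeta[c]=\zeta_0+\sum_ic_i\zeta_i$ for $c\in\mathcal C$. For a given workload, let $x_c$ minimize $\pi(x)[c]$, with value $\mathrm{OPT}(c)$.

Call a nonnegative function $B$ on $\mathcal C^2$ a *remainder* if $B(c,c')=\zeta_c[c']-\zeta_{c'}[c']$ for some bounded family of vectors $(\zeta_c)$. Finite sums and nonnegative multiples of remainders are remainders. We will construct one remainder such that, for every workload,

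$$\pi(x_c)[c']-\mathrm{OPT}(c')\le B(c,c').\tag{9}$$

**Why (9) suffices.** Let $\mathcal E$ be the closed convex hull of the vectors $\zeta_c$, and put $\phi(c')=\min_{\zeta\in\mathcal E}\zeta[c']=\zeta_{c'}[c']$. By (9), the inequalities

$$(\pi(x)-\zeta)[c']\le\mathrm{OPT}(c')-\phi(c')\quad\text{for all }c'\in\mathcal C$$

hold for $(x,\zeta)=(x_c,\zeta_c)$. They are convex and continuous in $(x,\zeta)$, and the feasible set is compact and convex. Hence every $\zeta\in\mathcal E$ has a feasible $x$ satisfying them.

For any feasible $x^*$, the vector $\xi=\zeta-\pi(x)+\pi(x^*)$ then satisfies $\xi[c']\ge\phi(c')$. For a continuous bi-affine function on two convex sets, one of them compact, minimum and supremum can be exchanged [17]. Therefore

$$\min_{\zeta^*\in\mathcal E}\sup_{c'\in\mathcal C}(\zeta^*-\xi)[c']=\sup_{c'\in\mathcal C}\big(\phi(c')-\xi[c']\big)\le0.$$

Take a minimizing $\zeta^*$ and put $c'=u+s\epsilon$. The case $s=0$ gives the cost row of (2). Dividing by $s$ and letting $s\to\infty$ gives the row $(0,\epsilon)$, for any $\epsilon\ge0$.

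**One site.** Drop the site index. At power price $c$ and load per server $\nu$, one unit of load costs $c(e_0/\nu+e_c/\mu)+\beta/(\mu-\nu)$. Its minimum over $0<\nu\le\eta\mu$, denoted $\kappa(c)$, is attained at

$$\nu(c)=\min\Big\{\eta\mu,\ \frac{\mu}{1+\sqrt{\beta/(ce_0)}}\Big\}.$$

On $[u_{\min},\infty)$, the function $\nu$ is Lipschitz and bounded away from zero. It equals $\eta\mu$ beyond some $\hat c$, which we take common to all sites. So $\kappa$ is increasing and unbounded, and it is a minimum of affine functions with bounded coefficients.

For load $a$, the best server count is $m(a,c)=\min\{M,a/\nu(c)\}$. Differentiating the resulting site cost $\Psi(a,c)$ gives

$$\partial_c\Psi=e_0m(a,c)+e_ca/\mu,\qquad \partial_a\Psi=\kappa(c)+\chi(a,c),$$

where

$$\chi(a,c)=\Big[\frac{\beta\mu}{(\mu-a/M)^2}-\frac{\beta\mu}{(\mu-\nu(c))^2}\Big]^+.$$

The function $\chi$ is Lipschitz and nondecreasing in $a$, and it vanishes for $c\ge\hat c$. Wherever it is positive, its slope in $a$ is at least a positive constant. Let $\bar\chi$ bound it at all sites.

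**Two kinds of remainder.** The tangents to $-\sqrt{1+c_i^2}$ give the remainder

$$S_i(c,c')=\int_{c_i}^{c_i'}(c_i'-y)(1+y^2)^{-3/2}\,dy.$$

The weight $(1+y^2)^{-3/2}$ is bounded below on bounded intervals. Hence $|\nu_i(c_i)-\nu_i(c_i')|^2=O(S_i)$. For the same reason, whenever $c_i$ is below a fixed constant,

$$\min\{|c_i-c_i'|,\ |c_i-c_i'|^2\}=O(S_i).\tag{10}$$

Next, fix sites $i,k$ and a number $b$, and put $\Gamma(c)=\kappa_k(c_k)+b-\kappa_i(c_i)$. At each $c$, choose an active affine piece of $\min\{\kappa_i,\kappa_k+b\}$, preferring $\kappa_i$ in ties. This gives a remainder $B_{ikb}$ with

$$[-\Gamma(c')]^+\le B_{ikb}(c,c')\quad\text{whenever }\Gamma(c)\ge0.\tag{11}$$

**Changing the server counts.** To prove (9), we improve $x_c$ at prices $c'$ in two stages. First reoptimize the server counts. At site $i$ this saves

$$\int_{c_i}^{c_i'}(c_i'-y)\big(-\partial_c^2\Psi_i(a_i,y)\big)\,dy=O(S_i),$$

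because $m_i(a_i,\cdot)$ is uniformly Lipschitz and is constant beyond $\hat c$.

**Changing the routing.** The difference between the routings of $x_{c'}$ and $x_c$ is a flow that is conserved at the gateways. Decompose it into at most $NJ+N+J$ simple cycles and paths, each agreeing with it in sign on every edge. Each path moves load from a site whose total falls to a site whose total rises.

Any fraction of one piece is feasible on its own. Since $\Psi_i$ is convex in the load and all changes at a site have the same sign, the total saving is at most the sum of the individual savings. A cycle's saving does not depend on prices, so it is nonpositive by the optimality of $x_c$.

Consider a path moving $\delta$ units from $i$ to $k$. It changes the network delay cost by $b$ per unit, where $b$ belongs to a finite set fixed by the system. Its saving is $\int_0^\delta-\gamma(s,c')\,ds$, where $\delta=O(1)$ and

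$$\gamma(s,c)=\Gamma(c)+\chi_k(a_k+s,c_k)-\chi_i(a_i-s,c_i).$$

This is nondecreasing in $s$, and the optimality of $x_c$ gives $\gamma(s,c)\ge0$. In particular, $\Gamma(c)\ge-\bar\chi$.

If $\Gamma(c)\ge\bar\chi$, then (11) gives $-\gamma(s,c')\le\bar\chi-\Gamma(c')\le B_{i,k,b-\bar\chi}(c,c')$, which bounds the saving. Otherwise $|\Gamma(c)|\le\bar\chi$, and we split $[0,\delta]$ into two parts.

- *Both $\chi$ terms vanish at $c$.* If this part is nonempty, then $\Gamma(c)\ge0$, so $-\gamma(s,c')\le B_{ikb}(c,c')+\chi_i(a_i-s,c_i')$. The last term is positive only when $M_i\nu_i(c_i')<a_i-s\le M_i\nu_i(c_i)$. Its integral is $O(|\nu_i(c_i)-\nu_i(c_i')|^2)=O(S_i)$.
- *Some $\chi$ term is positive at $c$.* If this part is nonempty, one of $c_i,c_k$ is below $\hat c$. Since $|\Gamma(c)|\le\bar\chi$, both are below a fixed constant. Put $h=\max\{|c_i-c_i'|,|c_k-c_k'|\}$. Then $-\gamma(s,c')\le O(h)-\gamma(s,c)$. On this part $\gamma(\cdot,c)$ has slope at least a positive constant, so the integrand is positive on a set of measure $O(\min\{1,h\})$. By (10), the contribution is $O(\min\{h,h^2\})=O(S_i+S_k)$.

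Only finitely many remainders occur, and none depends on the workload. A sufficiently large multiple of their sum satisfies (9). ∎
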